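# A Nearly Tight Analysis of Randomised Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by moving from each policy to a locally improving one. The variant RPI-UIP draws this policy uniformly at random. Taraviya and Kalyanakrishnan [2019] showed that it takes $(O(\sqrt{k\log k}))^n$ iterations on $n$-state, $k$-action MDPs.

Using an entropy argument, we reduce this bound to $(16+2\log_2 n)(1+\alpha\ln k)^n$ expected iterations, where $\alpha=0.776\ldots$. The same leading constant holds for a randomised variant of Howard's PI. Our analysis applies to every Acyclic Unique Sink Orientation (AUSO) of a grid, and in that generality it is nearly exact. For $k\to\infty$ and all $n\ge\ln k$, we construct AUSOs on which RPI-UIP takes $((2/e-o(1))\ln k)^n$ iterations. Since $2/e=0.735\ldots$, the two bases are asymptotically within 6% of each other.

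## 1 Introduction

An MDP models an agent that chooses one of $k$ actions in each of $n$ states, receives a reward, and moves to a random next state. A *policy* assigns an action to each state. The planning problem is to find a policy that maximises the expected discounted reward from every state.

PI [Howard, 1960] solves this problem by evaluating the current policy and switching some states to better actions. We study bounds on the number of iterations that depend only on $n$ and $k$. Our subject is the rule that treats all improving policies alike, for which we give an upper bound and a nearly matching lower bound in the AUSO model.

Section 2 fixes notation, and Section 3 places our results among earlier ones. Sections 4 and 5 contain the proofs.

## 2 Policy Iteration

Write $[k]=\{1,\dots,k\}$ and identify policies with $[k]^n$. Let $V^\pi$ and $Q^\pi$ be the value and action value functions of $\pi$. The set $T^\pi(s)$ of *improving actions* contains $a$ if $Q^\pi(s,a)>V^\pi(s)$, or if equality holds and $a<\pi(s)$. Put
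$$B(\pi)=\prod_s\big(T^\pi(s)\cup\{\pi(s)\}\big),\qquad d_s(\pi)=|T^\pi(s)|+1 .$$
**RPI-UIP** moves to a uniformly random element of $B(\pi)\setminus\{\pi\}$. **Randomised Howard's PI** switches every state with $T^\pi(s)\neq\emptyset$ to an independent uniform element of $T^\pi(s)$.

Draw an edge from $\pi$ to each policy obtained by one improving switch. By the Policy Improvement Theorem, this orientation of the grid $[k]^n$ is acyclic, and every subgrid (a product of non-empty sets of actions) has exactly one sink. An orientation with these properties is an AUSO. Both algorithms are defined on any AUSO, and stop at its sink $\pi^\star$.

**Theorem 1** ([Gärtner *et al.*, 2008]; for MDPs, also [Taraviya and Kalyanakrishnan, 2019]). *In an AUSO of $\prod_s A_s$, the map $\pi\mapsto(d_s(\pi))_s$ is a bijection onto $\prod_s[|A_s|]$.*

Applied to $B(\pi)$, the theorem shows that $\pi$ is the only source of this subgrid. Hence every element of $B(\pi)$ is reachable from $\pi$. We fix a total order $\preceq$ on policies in which all edges go upwards.

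It is convenient to analyse the *lazy walk*, in which $X_{t+1}$ is uniform on all of $B(X_t)$. Its coordinates are drawn independently at each step, and it stays at $\pi^\star$ once it arrives. Deleting its repetitions gives a run of RPI-UIP.

## 3 Related Work and Contributions

**Randomised PI.** For $k=2$, Mansour and Singh [1999] proved a bound of about $1.72^n$ by counting the policies that each iteration skips. Hansen *et al.* [2014], who call the algorithm Random-Jump, improved it to about $(3/2)^n$. For general $k$, Taraviya and Kalyanakrishnan [2019] bound RPI-UIP by $8k^{n/2}H_k^{(n-1)/2}$ iterations with probability $1-e^{-\Omega(k^{n/2})}$, where $H_k=\sum_{i\le k}1/i$. Their bound for randomised Howard's PI is larger by a factor of $2^{n/2}$.

**Other algorithms.** Kalyanakrishnan *et al.* [2016] obtain $(2+\ln(k-1))^n$ for a rule that switches one state at a time. Recursive algorithms, which retain information between iterations, achieve $e^{O(\sqrt{n\ln k})}$ (see [Zwick, 2026]). Recent preprints also report strongly polynomial algorithms for linear programming (for example, arXiv:2612.15390). Our results concern the rules of Section 2, and do not give a faster algorithm for MDP planning as such.

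**Lower bounds.** The closest result on grids that we know is due to Milatz [2018]. He shows that Random-Edge, which makes one uniformly random improving switch, can take $\ln^n(k+1)/n!-1$ expected steps on an AUSO. For fixed $k$, this bound does not grow with $n$.

**Our contributions.** Let
$$\alpha=\frac1{3^{1/3}\,\Gamma(4/3)}=0.77645\ldots$$
We bound RPI-UIP by $(16+2\log_2n)\beta_k^n$ expected iterations (Theorem 5), with a tail bound that also improves the earlier one (Theorem 6). The explicit base satisfies $\beta_k\le1+\alpha\ln k$ and $\beta_k<H_k$ for all $k\ge2$.

| $k$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $\sqrt{kH_k}$ (Taraviya and Kalyanakrishnan) | 1.73 | 2.35 | 2.89 | 5.41 |
| $\beta_k$ | 1.48 | 1.77 | 1.98 | 2.67 |

Theorem 7 treats randomised Howard's PI. Theorem 8 shows that on AUSOs, the constant $\alpha$ for RPI-UIP cannot be replaced by any constant below $2/e$.

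## 4 Upper Bounds

Like Mansour and Singh [1999], we charge iterations to the policies they skip. The main ingredient is that the walk gains entropy over several steps, and therefore skips more policies than any single step reveals.

Write $\mathsf H$ for entropy and $\mathsf h$ for differential entropy, both in nats. Let $\omega_1=0$, $\omega_2=4/5$, and $\omega_d=1$ for $d\ge3$. Define
$$w_1=1,\qquad w_d=\frac{\alpha}{d}\,\omega_d^{-1/3}e^{\omega_d/(3d)}\quad(d\ge2),\qquad \beta_k=\sum_{d=1}^k w_d .$$
We have $w_2<0.478<\alpha\ln2$. For $d\ge3$, we have $w_d\le\alpha/(d-\frac13)\le\alpha\ln\frac d{d-1}$. Thus $\beta_k\le1+\alpha\ln k$. Also $\alpha/d\le w_d\le1/d$, and the upper inequality is strict for $d\ge2$.

**Lemma 2.** *Let $D$ be a random element of $[k]$, and given $D$, let $Y$ be uniform on $[D]$. Then*
$$\mathsf H(Y)\ge\tfrac14\mathsf H(D)+\tfrac34\,\mathbb E\ln(1/w_D).$$

The continuous analogue is a limiting case of an inequality of Bliss [1930]. We give a direct proof.

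*Proof.* Let $\Theta=\xi/\|\xi\|_3$, where $\xi$ is uniform in the positive part of the unit $\ell_3$-ball in $\mathbb R^4$. By Dirichlet's integral, this region has volume $\Gamma(4/3)^4/\Gamma(7/3)=1/(4\alpha^3)$, and $(\Theta_i^3)_i$ has the Dirichlet$(\frac13,\frac13,\frac13,\frac13)$ law. Hence $\Theta_i^3$ is Beta$(\frac13,1)$, which means that each $\Theta_i$ is uniform on $[0,1]$.

Define $Z\in\mathbb R^4$ as follows. If $D=1$, let $Z$ be uniform on $[0,1]^4$. If $D=d\ge2$, let $Z=\rho\Theta$, where $\rho$ is independent of $\Theta$ and has density $\rho/(d\omega_d)$ on $[d-\omega_d/2,\,d+\omega_d/2]$.

Since $4^{1/3}<1.6$, the norm $\|Z\|_3$ determines $D$ almost surely. Given $D=d\ge2$, the density of $Z$ at radius $\rho$ is $\alpha^3/(d\omega_d\rho^2)$. Moreover $\mathbb E\ln\rho\ge\ln d$, by convexity of $\rho\ln\rho$. Subadditivity of entropy gives
$$4\mathsf h(Z_1)\ge\mathsf h(Z)\ge\mathsf H(D)+\mathbb E\big[\mathbf 1_{D\ge2}\ln(\omega_DD^3/\alpha^3)\big].\tag{1}$$

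Given $D=d$, the density of $Z_1$ is $\chi_d/d$, where $\chi_d$ equals $1$ on $[0,d-\omega_d/2]$ and falls linearly to $0$ at $d+\omega_d/2$. Its entropy is $\ln d+\omega_d/(4d)$. With $\chi_0=0$, each difference $\chi_y-\chi_{y-1}$ is a probability density. We can therefore generate $(D,Z_1)$ by first drawing $(D,Y)$ and then sampling from $\chi_Y-\chi_{Y-1}$. The data processing inequality $I(D;Y)\ge I(D;Z_1)$ yields
$$\mathsf H(Y)\ge\mathsf h(Z_1)-\mathbb E[\omega_D/(4D)].$$
Combining this with (1) proves the lemma. □

Give each policy the weight $w(\pi)=\prod_sw_{d_s(\pi)}$, and put $\varphi=-\ln w$. By Theorem 1, the total weight is $\beta_k^n$. The function $\varphi$ is minimised at $\pi^\star$.

**Lemma 3.** *If $X$ is any random policy and $X'$ is uniform on $B(X)$, then*
$$\mathsf H(X')\ge\tfrac14\mathsf H(X)+\tfrac34\,\mathbb E\varphi(X).$$

*Proof.* Let $D_s=d_s(X)$. Given $X$, draw the $Y_s$ independently and uniformly from $[D_s]$. We replace $X'_s$ by $Y_s$, one coordinate at a time.

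Condition on the values of the other coordinates. Any $j$ values of $X'_s$ then have total probability at most the conditional expectation of $\min(1,j/D_s)$. This is exactly the conditional probability that $Y_s\le j$. So the conditional law of $Y_s$ majorises that of $X'_s$, and the replacement does not increase entropy. Hence $\mathsf H(X')\ge\mathsf H(Y)$.

Given $D_{<s}$, the variables $Y_{<s}$ are independent of $Y_s$. Applying Lemma 2 conditionally,
$$\mathsf H(Y)\ge\sum_s\mathsf H(Y_s\mid D_{<s})\ge\tfrac14\mathsf H(D)+\tfrac34\,\mathbb E\varphi(X).$$
Finally, $\mathsf H(D)=\mathsf H(X)$ by Theorem 1. □

### 4.1 RPI-UIP

For $u\preceq x$, let $\Delta(u,x)=\sum_{u\preceq y\preceq x}w(y)$. Put $\Lambda=1+n\ln(k\beta_k/\alpha)$ and $J=1+\lceil\log_4n\rceil$.

**Lemma 4.** *For a fixed policy $u$ and a random policy $X\succeq u$,*
$$\mathsf H(X)-\mathbb E\varphi(X)\le\min\{1+\ln\mathbb E\Delta(u,X),\ \ \ln\Lambda+\mathbb E\ln\Delta(u,X)\}.$$

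*Proof.* Let $\mu=\mathbb E\Delta(u,X)$. Consider the two functions
$$p(x)=w(x)e^{-\Delta(u,x)/\mu}/\mu\qquad\text{and}\qquad p(x)=w(x)/(\Lambda\Delta(u,x)).$$
Comparison with an integral shows that each sums to at most $1$ over $x\succeq u$. For the second, we use $w(u)\ge(\alpha/k)^n$. Now apply Gibbs' inequality $\mathsf H(X)\le-\mathbb E\ln p(X)$. □

**Theorem 5.** *On every $n$-state, $k$-action MDP, and on every AUSO of $[k]^n$, the expected number of iterations of RPI-UIP from any initial policy is at most*
$$(16+2\log_2n)\,\beta_k^n\ \le\ (16+2\log_2n)(1+\alpha\ln k)^n .$$

*Proof.* Let $N$ be the time at which the lazy walk reaches $\pi^\star$. Put $a_0=4^{1-J}$ and $a_j=3\cdot4^{j-J}$ for $0<j<J$. These numbers sum to $1$.

Started at $u$, the walk satisfies $\mathsf H(X_1)=\sum_s\ln d_s(u)\ge\varphi(u)-n/3$, because $w_d\ge\alpha/d$. Applying Lemma 3 a further $J-1$ times and using $a_0\le1/n$, we get
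$$\mathsf H(X_J)\ge\sum_{j<J}a_j\,\mathbb E\varphi(X_j)-\tfrac13 .\tag{2}$$

Define
$$\Delta_t=\Delta(X_t,X_{t+J}),\qquad \psi_t=\sum_{j<J}a_j\big(\varphi(X_{t+j})-\varphi(X_{t+J})\big),$$
and let $\mathbb E_t$ denote expectation given $X_0,\dots,X_t$. By (2) and Lemma 4,
$$e^{4/3}\,\mathbb E_t\Delta_t\ge\exp(\mathbb E_t\psi_t)\ge1+\mathbb E_t\psi_t .$$
The terms $\psi_t$ telescope:
$$\sum_{t<N}\psi_t=\sum_{j<J}a_j\sum_{t=j}^{J-1}\big(\varphi(X_t)-\varphi(\pi^\star)\big)\ge0 .$$
Hence $\mathbb EN\le e^{4/3}\,\mathbb E\sum_{t<N}\Delta_t$.

A policy $y$ satisfies $X_t\prec y\preceq X_{t+J}$ for at most $J$ values of $t$. Therefore
$$\sum_{t<N}\Delta_t\le J\beta_k^n+G,\qquad\text{where } G=\sum_{t<N}w(X_t).\tag{3}$$
At each step the walk leaves a non-optimal policy with probability at least $1/2$, and it never returns. So $\mathbb EG\le2\beta_k^n$, and $\mathbb EN\le e^{4/3}(J+2)\beta_k^n\le(16+2\log_2n)\beta_k^n$. □

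**Theorem 6.** *Let $\tau\ge128J\Lambda\beta_k^n$ be a multiple of $J$. The probability that RPI-UIP takes at least $\tau$ iterations is at most $(J+1)\exp(-\tau/(64J\Lambda^2))$.*

*Proof.* The variable $\ln\Delta_t-\psi_t$ is determined at time $t+J$ and lies in an interval of length $3\Lambda$. By (2) and Lemma 4, its expectation given $X_0,\dots,X_t$ is at least $-\frac13-\ln\Lambda$. Also $\sum_{t<\tau}\psi_t\ge-J\Lambda$.

Apply the Azuma–Hoeffding inequality to each residue class of $t$ modulo $J$. Except with probability $J\exp(-2\tau/(9J\Lambda^2))$,
$$\sum_{t<\tau}\ln\Delta_t\ge-\tau(\tfrac43+\ln\Lambda)-J\Lambda\ge-\tau(2+\ln\Lambda).$$
By convexity, $\sum_{t<\tau}\Delta_t\ge\tau/(8\Lambda)$. If $N\ge\tau$, then (3) forces $G\ge\tau/(16\Lambda)$.

Now $G$ is dominated by $\sum_\pi w(\pi)G_\pi$, where the $G_\pi$ are independent geometric variables of mean $2$. Since $w\le1$ and $\mathbb Ee^{G_\pi/2}<e^2$, Jensen's inequality gives $\mathbb Ee^{G/2}\le\exp(2\beta_k^n)$. Thus $\Pr[G\ge\tau/(16\Lambda)]\le e^{-\tau/(64\Lambda)}$. □

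For fixed $k$ and $\tau\approx8k^{n/2}H_k^{(n-1)/2}$, the exponent here exceeds $k^{n/2}$ by a factor exponential in $n$.

### 4.2 Howard's Policy Iteration

**Theorem 7.** *Randomised Howard's PI takes at most $(16+2\log_2n)(\beta_{k-1}+1.52)^n$ iterations in expectation.*

*Proof.* The next policy is uniform on a subgrid with sides $D_s=\max(1,d_s-1)$. For a single coordinate, $\mathsf H(d)\le\mathsf H(D)+\Pr[D=1]\ln2$. Lemma 2 therefore gives
$$\mathsf H(Y)\ge\tfrac14\mathsf H(d)+\tfrac34\,\mathbb E\ln(1/w'_d),$$
where $w'_1=w'_2=2^{1/3}$ and $w'_d=w_{d-1}$ for $d\ge3$.

Conditioning on $d_{<s}$ in place of $D_{<s}$ proves Lemma 3 for these weights. We still have $w'_d\ge\alpha/D$, and $\pi^\star$ still has the largest weight. So the proof of Theorem 5 applies, with total weight $(\beta_{k-1}+2^{4/3}-1)^n$. □

## 5 Lower Bound

**Theorem 8.** *For every $\eta>0$ there is $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge\ln k$. There are an AUSO of $[k]^n$ and an initial vertex from which RPI-UIP takes at least $((2/e-\eta)\ln k)^n$ iterations with probability at least $1-e^{-n}$.*

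The idea is as follows. Suppose the preference order on an interval of $L$ actions is reversed after every step. The rank $y$ of the current action then has a stationary law proportional to $y$, so $\ln(L/y)$ is roughly exponential with mean $1/2$. The walk remembers $L$ up to this noise, which leaves about $(2/e)\ln k$ distinguishable values per coordinate. We store a counter in these lengths. A small fraction of the coordinates serve as registers, which protect the counter while it is rewritten.

### 5.1 Tools and Parameters

We list orders on actions best first. An order for each coordinate defines an AUSO. Under a fixed order, a lazy step replaces rank $y$ by a uniform element of $[y]$, so the expectation of $y-1$ halves. We refer to this as *halving*.

Call a set of vertices *closed* if no edge leaves it. The walk cannot leave a closed set. Unions and intersections of closed sets are closed. The next lemma adapts the product and reorientation constructions of Schurr and Szabó [2004].

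**Lemma 9.**

(a) *An AUSO of a grid $\mathcal X$, together with an AUSO of $\{x\}\times\mathcal Y$ for each $x\in\mathcal X$, defines an AUSO of $\mathcal X\times\mathcal Y$.*

(b) *Let $Y_1\supseteq\dots\supseteq Y_{p+1}$, and suppose that $Y_i$ and $Y_{i+1}$ are closed in an AUSO $\mathcal O_i$ for each $i\le p$. Then there is an AUSO in which every $Y_i$ is closed, and the vertices of $Y_i\setminus Y_{i+1}$ have the same outgoing edges as in $\mathcal O_i$.*

*Proof.* (a) A cycle cannot change $x$, so there is none. The sink of a subgrid is found uniquely, first in $\mathcal X$ and then in the fibre.

(b) Let $Y_0$ be the whole grid, $Y_{p+2}=\emptyset$, $\mathcal O_0=\mathcal O_1$ and $\mathcal O_{p+1}=\mathcal O_p$. An edge between two layers points to the later layer in the orientations of both. So the combined orientation is well defined and acyclic. If a subgrid meets a closed set of an AUSO, its sink lies in that set. Hence a subgrid has no sink before the last layer $i$ that it meets. In that layer, its only sink is its sink under $\mathcal O_i$. □

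In particular, we may replace one AUSO by another on a set that is closed in both. The same proof shows that an AUSO of $\prod_s[k_s]$, with $1\le k_s\le k$, extends to $[k]^n$ if all other vertices prefer smaller actions. We may therefore leave actions and coordinates unused.

Asymptotic notation below refers to $k\to\infty$, uniformly over $n\ge\ln k$. Put $\ell=\lceil\ln\ln k\rceil$ and
$$R=2^\ell,\quad q=2^{\ell^2},\quad r=\ell^3,\quad\varepsilon=\ell^{-3},\quad W=2\ell^8,\quad K=\ell^{13},\quad M=8\ell^{32},$$
$$h=2^{MK/8},\quad b=\Big\lfloor\frac n{(r+5)WM}\Big\rfloor,\quad m=WMb,\quad\kappa=\Big\lfloor\frac{\ln k}{\ln(2qR)}\Big\rfloor-3 .$$
Then $b$ exceeds every fixed power of $\ell$, $2h\le k$, $rm=(1-O(\ell^{-3}))n$, and $\kappa\ln q=(1-o(1))\ln k$. Both $b\ln h$ and $W\varepsilon m$ are $\Omega(n\ell^2)$. We call a probability *negligible* if it is $e^{-\Omega(n\ell^2)}$.

We use $(r+5)m$ coordinates, divided into:

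- a *memory*, consisting of $r$ *data blocks* and one *tag*, each of $m$ coordinates;
- a *clock* of $m$ coordinates;
- $3WM$ *registers* of $b$ coordinates each.

The actions of a memory coordinate form *groups* $1,\dots,\kappa+2$. Group $c$ consists of $q$ consecutive *segments*, indexed by $\mathbb Z_q$, each containing $(2qR)^c$ actions. The groups below $c$ together are at most $1/R$ times the size of one such segment. Write $\operatorname{grp}(v)$ for the group of action $v$.

For $a\in\mathbb Z_q$, the order $\overrightarrow a$ lists the groups in increasing order, going cyclically through each from the start of segment $a$. The order $\overleftarrow a$ is obtained by reversing the list within each group.

For $g\in[q]$, the *arc* $(c,a,g)$ consists of segments $a,\dots,a+g-1$ of group $c$. Its *pool* is the arc together with all lower groups. The pool is an initial part of both $\overrightarrow a$ and $\overleftarrow{a+g}$, and these two orders traverse the arc in opposite directions.

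### 5.2 The Counter

We use the following consequence of the Gilbert–Varshamov bound.

> (∗) For $h'\ge2$ and large $b'$, there are $h'^{\,\Omega(b')}$ words in $[h']^{b'}$, each of which exceeds each other one in more than $b'/10$ positions.

To obtain them, take a code of length $\lfloor b'/2\rfloor$ and relative distance $1/4$. Append to each word $x$ its reflection $h'+1-x$, and pad if necessary.

**Coarse words.** List $\{2,\dots,\kappa+1\}^{rm}$ so that consecutive words differ by at most $1$ in each position. An $\ell_1$-ball of radius $4\varepsilon m$ contains $\exp(O(\varepsilon m\ln(r/\varepsilon)))=e^{o(m)}$ words, and there are $e^{o(m)}$ possible sums. So we can colour the words with $e^{o(m)}$ colours such that distinct words of one colour have equal sums and $\ell_1$-distance above $4\varepsilon m$.

Using (∗), append to each word a tag in $\{2,3\}^m$ that encodes its colour. The resulting *coarse words* $c^1,c^2,\dots$ satisfy
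$$\sum_s(c^i_s-c^{i'}_s)^+>2\varepsilon m\qquad(i\ne i').\tag{4}$$

**Fine words.** These come from Shannon's method of random coding with expurgation.

**Lemma 10.** *There is $\mathcal C\subseteq[q]^m$ of size $((2/e-o(1))\ln q)^m$ with the following property. Fix $g\in\mathcal C$, and let $x_s=g_s\sqrt{u_s}$, with the $u_s$ independent and uniform on $[0,1]$. The probability that some $g'\in\mathcal C\setminus\{g\}$ has $g'_s\ge x_s$ in all but at most $2\varepsilon m$ positions is $e^{-\Omega(m/\ell)}$.*

*Proof.* Put $\delta=\ell^{-1/2}$ and $\zeta=\sum_{j=\ell}^q1/j=(1-o(1))\ln q$. Draw the letters of a word independently, giving $j\in\{\ell,\dots,q\}$ probability $1/(j\zeta)$. Then condition on $\sum_s\ln g_s$ lying in a fixed unit interval of largest probability. The conditioning inflates probabilities by at most $m\ln q+1=e^{o(\delta m)}$.

Let $g,g'$ be independent words of this kind. The variables $\ln(g_s/x_s)$ are independent exponentials of mean $1/2$. Their sum is at most $(\frac12+\delta)m$ except with probability $e^{-\Omega(m/\ell)}$. Fix such $g$ and $x$, and a set $E$ of $\lfloor2\varepsilon m\rfloor$ positions. Then
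$$\sum_{s\notin E}\ln(g'_s/x_s)\le(\tfrac12+\delta)m+1+|E|\ln q\le(\tfrac12+2\delta)m .$$
So the indicator that $g'\ge x$ outside $E$ is at most
$$e^{(1+4\delta)m}\prod_{s\notin E}\mathbf 1[g'_s\ge x_s]\,(x_s/g'_s)^2 .$$
Before conditioning, the factors in the product are independent, each with mean at most $(\frac12+\frac1\ell)/\zeta$. Both the number of sets $E$ and $(2\zeta)^{|E|}$ are $e^{o(\delta m)}$. Hence $g'$ causes a failure with probability at most $(e^{1+5\delta}/(2\zeta))^m$.

Draw $2\lfloor(2\zeta/e^{1+6\delta})^m\rfloor$ words. For some outcome, their average failure probability is $e^{-\Omega(m/\ell)}$. Keep the better half. These words are distinct, since a repeated word always fails. □

Choose $\Sigma\in\mathbb Z_q^m$ such that at least $|\mathcal C|^r/q^m$ tuples $(g_1,\dots,g_r)\in\mathcal C^r$ have sum $\Sigma$ modulo $q$. These tuples are the *fine words*. There are at least $2^n$ of them, and any two differ in at least two blocks.

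**Rounds.** A *round* is a pair consisting of a coarse word and a fine word. Number the rounds $z=1,\dots,N$ lexicographically, coarse word first. Since $q^{1/r}=1+o(1)$,
$$N=((2/e-o(1))\kappa\ln q)^{rm}=((2/e-o(1))\ln k)^n\le e^{n\ell}.\tag{5}$$

Consider a round with coarse word $c$ and fine word $(g_j)$, and let $a_j=g_1+\dots+g_j$. It assigns the arc $(c_s,a_{j-1,s},g_{j,s})$ to coordinate $s$ of data block $j$, and the arc $(c_s,0,q)$ to a tag coordinate $s$. For a coordinate with arc $(c_s,a,g)$, the *forward* and *backward orders* of the round are $\overrightarrow a$ and $\overleftarrow{a+g}$.

### 5.3 Orienting the Memory

Fix a round $z$ with coarse word $c=c^i$. A data block *fits* $(a,g)\in\mathbb Z_q^m\times\mathcal C$ if all but at most $\varepsilon m$ of its coordinates $s$ lie in the pool of $(c_s,a_s,g_s)$.

The *forward scan* starts with offset $a=0$ and visits blocks $1,2,\dots,r$. If the current block fits $(a,g)$ for exactly one $g$, the scan continues with offset $a+g$. Otherwise it *stops*, and it does so *ambiguously* if there are at least two such $g$. The *backward scan* starts with $a=\Sigma$ and visits blocks $r,r-1,\dots,1$. It works in the same way, testing $(a-g,g)$ and continuing with offset $a-g$. The use of one code that can be read in both directions was suggested by the work of Gargano *et al.* [1994] on capacities of families of graphs.

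The orientation $\mathcal O_z^\to$ assigns orders at a vertex as follows.

1. Run the forward scan. Each visited block gets the orders $\overrightarrow{a_s}$, where $a$ is the offset on arrival.
2. Run the backward scan on the unvisited blocks, assigning $\overleftarrow{a_s}$ likewise.
3. The remaining data blocks and the tag get the forward orders of $z$.

The orders of a block, and the decision to visit it, depend only on blocks visited earlier. So $\mathcal O_z^\to$ is an AUSO by repeated use of Lemma 9(a). Define $\mathcal O_z^\gets$ by exchanging the two directions throughout.

We need the following sets of memory vertices $v$.

- $\Omega$: the forward scan stops ambiguously at a block $j$, and the backward scan stops ambiguously at a block $j'>j$. This set depends only on $c$.
- $P_z$: every data block $j$ fits the pair $(a_{j-1},g_j)$ of round $z$.
- $G_z$: $\operatorname{grp}(v_s)\le c_s+1$ for all $s$, and at most $\varepsilon m$ coordinates in total lie outside their pools for round $z$.
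- $\mathrm{Off}$: at least half of the tag coordinates lie in group 1.
- $V_i$: either $v\in\mathrm{Off}$, or $\sum_s(\operatorname{grp}(v_s)-c^{i'}_s)^+\le\varepsilon m$ for some $i'\ge i$.

If $z$ is the first round with coarse word $c^i$, put $U_z=V_i$. Otherwise put
$$U_z=V_{i+1}\cup\Big(V_i\cap\Big(\Omega\cup\bigcup_{z'\ge z}P_{z'}\Big)\Big),$$
where $z'$ ranges over rounds with coarse word $c^i$. With $U_{N+1}=\mathrm{Off}$, these sets decrease. Moreover $\mathrm{Off}\subseteq U_z$ and $G_z\subseteq V_i\cap P_z\subseteq U_z$.

**Lemma 11.**

(a) *The sets $\mathrm{Off}$, $G_z$, $U_z$ and $U_{z+1}$ are closed in $\mathcal O_z^\to$.*

(b) *Suppose $v\in G_z$, $\sum_s(c_s-\operatorname{grp}(v_s))^+\le\varepsilon m$, and the forward scan never stops. Then $v\notin U_{z+1}$, and $\mathcal O_z^\to$ uses the forward orders of $z$ at $v$.*

*Both statements also hold with the directions exchanged.*

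*Proof.* (a) No edge raises the group of a coordinate, so $\mathrm{Off}$, $V_i$ and $V_{i+1}$ are closed.

An improving move in a scanned block preserves all its fits at the current offset, because the pools concerned are initial parts of its orders. That scan is thus either unchanged or stops ambiguously at this block. It follows that $\Omega$ is closed.

Let $z'$ have coarse word $c$. On $P_{z'}$, both scans follow the offsets of $z'$ and can stop only ambiguously. On $P_{z'}\setminus\Omega$, every data block is therefore scanned and uses orders of $z'$. Hence $\Omega\cup P_{z'}$ is closed, and so are $U_z$ and $U_{z+1}$. On $P_z$, every coordinate uses an order of $z$, so $G_z$ is closed.

(b) The hypothesis and (4) give $v\notin V_{i+1}$, and clearly $v\notin\Omega$. Suppose $v\in P_{z'}$ for another round $z'$ with coarse word $c$. Let $j<j'$ be the first and last blocks in which the fine words of $z$ and $z'$ differ. The forward scan would then stop by block $j$, and the backward scan by block $j'$, contrary to the hypothesis. Thus $v\notin U_{z+1}$. The claim about orders follows from $v\in P_z$. □

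### 5.4 The Full Orientation

Each round $z$ consists of $2W$ *erase stages*, then $W$ *write stages*, then one *hold stage*. For each stage, we give each component a set and an orientation.

**Clock.** Its set is always $[k]^m$. It prefers smaller actions in hold stages, and larger actions otherwise. Its *reading* is the integer nearest to $\frac1m\sum_s\ln(k/v_s)$.

**Memory.** Its set is $U_z$ throughout round $z$. A *lifted* forward or backward order lists the coordinate's arc first, in that direction, followed by all other actions in the forward order of $z$.

- In an erase stage, use $\mathcal O_z^\to$, replaced on $\mathrm{Off}$ by the forward orders of $z$.
- In a write stage, use $\mathcal O_z^\to$, replaced on $G_z$ by lifted orders. The direction alternates between stages, and is backward in the last one.
- In the hold stage, use $\mathcal O_z^\to$ if the clock's reading is even, and $\mathcal O_z^\gets$ if it is odd.

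**Registers.** Register coordinates take values in $[2h]$. Assign the erase and write stages cyclically to the registers, so that each register owns one stage in every $M$ rounds. By (∗) and (5), we can give each such stage $i$ a word $\lambda^i\in\{h+1,\dots,2h\}^b$ that exceeds every other one in more than $b/10$ positions. We say that a register value $\rho$

- *blocks* $i$ if $\rho_s<\lambda^i_s$ in at most $b/20$ positions;
- is *below* $i$ if $\rho_s>\lambda^i_s$ in at most $b/20$ positions;
- is *loaded* for $i$ if $\rho_s\ne\lambda^i_s$ in at most $b/20$ positions.

A value below $i$ blocks no stage other than $i$.

At any stage, a register's set consists of the values that block none of its own earlier stages. The register prefers smaller actions, with one exception. Suppose it does not own the current stage, and its next stage is $i$. Then on the set of values below $i$, it uses the orders
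$$\lambda^i_s,\ \lambda^i_s-1,\ \dots,\ 1,\ \lambda^i_s+1,\ \dots,\ 2h .$$
That set is closed under both choices of orders, and lies inside the register's set. A loaded register stays loaded until its stage is reached.

**Assembly.** Let $Y_i$ be the product of the component sets at stage $i$, using $U_{N+1}$ after the last stage. Let $\mathcal O_i$ combine the component orientations by Lemma 9(a). By Lemma 11(a) and the remarks above, $Y_i$ and $Y_{i+1}$ are closed in $\mathcal O_i$. Lemma 9(b) now gives our AUSO.

The walk is *in stage $i$* when it lies in $Y_i\setminus Y_{i+1}$. It starts with all memory coordinates in group 1 and every register loaded for its first stage.

### 5.5 The Run

Round $z$ *begins* when the walk first enters the set $Y_i$ of its first stage. Call the round *ready* if, at that time, its $3W$ registers are loaded and $\operatorname{grp}(v_s)\le c_s+1$ for all memory coordinates. The next two lemmas hold conditionally on any history up to the beginning of a ready round.

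**Lemma 12.** *Except with negligible probability, the walk spends exactly one step in each erase and write stage of the round, and the memory lies in $G_z$ after the erase stages.*

*Proof.* A loaded register blocks its stage, so none of these stages can be skipped. In its own stage, each coordinate that agrees with $\lambda^i$ stays in place with probability at most $1/h$, and otherwise decreases. The register therefore still blocks after one step with probability at most $2^bh^{-9b/10}$, which is negligible.

During the erase stages, each tag coordinate follows a fixed order from rank $2^{O(\ell^2)}$. By halving, after $W$ steps it lies outside group 1 with probability at most $2^{-W/2}$. So the memory is in $\mathrm{Off}$ except with probability $2^m2^{-Wm/4}$.

In the next $W$ steps, all memory coordinates follow their forward orders independently. Each starts at rank at most $2^{O(\ell^2)}$ times the size of its arc, and so ends outside its pool with probability at most $2^{-W/2}$. More than $\varepsilon m$ do so with probability at most $2^n2^{-W\varepsilon m/2}$, which is negligible. □

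**Lemma 13.** *Except with probability $e^{-\Omega(m/K^2)}$, the walk spends at least $K$ steps in the hold stage of the round.*

*Proof.* Start at the first write stage with the memory in $G_z$, and consider an *ideal process* whose coordinates evolve independently. It makes $W$ write steps. At each hold time $t=0,\dots,K-1$, it uses the forward orders of $z$ if $t$ is even and the backward orders if $t$ is odd, while the clock moves downwards. Its memory never leaves $G_z$.

We show that, with the stated probability, at every hold time $t$ the clock reads $t$ and Lemma 11(b) applies in the appropriate direction. By Lemma 12 and induction on $t$, the walk can then be coupled to equal the ideal process, and it remains in the hold stage.

*Ranks.* Consider a memory coordinate whose arc has size $L\ge R$. Outside the arc, the two lifted orders give the same improving actions. By halving, the coordinate enters its arc within $W/2$ steps except with probability $2^{O(\ell^2)-W/2}$.

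Let $y$ be its rank within the arc, in the direction about to be used. A step within the arc sends $y$ to $L+1-y'$, with $y'$ uniform on $[y]$. This chain has stationary law $2y/(L(L+1))$. From any start, one step leads above $L/2$ with probability at least $1/2$. A second step then gives probability at least $1/L$ to each of the $\lceil L/2\rceil$ largest ranks. Hence in the remaining $W/2$ write steps, the chain couples with a stationary copy except with probability $e^{-\Omega(W)}$.

In a hold step, a stationary coordinate leaves its arc with probability at most $\mathbb E[L/(Ry)]\le2/R$. Call a coordinate *regular* if it lies in its arc and agrees with its stationary copy at all hold times. Coordinates are irregular independently, each with probability $O(K/R)$. By a Chernoff bound, at most $\varepsilon m/(2K)$ are irregular, except with probability $e^{-\Omega(\varepsilon m/K)}$.

*Depths.* Call $(c_s-\operatorname{grp}(v_s))^+$ the depth of coordinate $s$. After the last write step, it is at least $j$ with probability at most $R^{-j}$. In a hold step, whatever the past, it increases by at least $1+j$ with probability at most $R^{-j}$. Regular coordinates have depth zero.

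The total depth at all hold times is thus at most $K$ times the number of irregular coordinates, plus a term dominated by a sum of $nK$ independent variables with tails $R^{-j}$. That sum exceeds $\varepsilon m/2$ with probability at most $\exp(O(nK/R)-\varepsilon m/2)$. Outside these events, the total depth is at most $\varepsilon m$.

*Scans.* Fix a hold time and a data block, and let $g$ be the block's codeword in round $z$. The stationary law is within total variation distance $1/L$ of the law of $\lceil L\sqrt u\rceil$, for uniform $u$. We can therefore couple the block with the vector $x$ of Lemma 10. Except with probability $e^{-\Omega(\varepsilon m/K)}$, all but at most $\varepsilon m$ coordinates $s$ then lie in the $\lceil x_s\rceil$-th segment of their arc, counted in the current direction.

If the block also fits another codeword $g'$ from the same offset, then $g'_s\ge x_s$ in all but at most $2\varepsilon m$ positions. By Lemma 10, this has probability $e^{-\Omega(m/\ell)}$. A union bound over the $rK$ pairs of blocks and times shows that the relevant scan never stops.

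*Clock.* Let $v_t$ be a clock coordinate at hold time $t$. After the write steps, $\mathbb E[1-v_0/k]\le2^{-W}$, and $v_0/k$ stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E\ln(k/v_0)=o(1)$.

Write $v_j=\lceil u_jv_{j-1}\rceil$ with independent uniform $u_j$, and let $p=v_0u_1\cdots u_t$. Then $p\le v_t\le p+t$, and
$$\mathbb E\ln(1+t/p)\le\mathbb E\sqrt{t/p}\le2^{t+1}\sqrt{t/k}=o(1).$$
So $\ln(k/v_t)$ has mean $t+o(1)$. It is non-negative and dominated by a sum of $K$ unit exponentials. By Bernstein's inequality, the clock reads $t$ except with probability $e^{-\Omega(m/K^2)}$. A union bound over $t$ completes the proof. □

*Proof of Theorem 8.* Round 1 is ready. We show that for each $z$, the probability that $z$ is the first round not to be ready is negligible. We may disregard the negligible events of Lemma 12.

First consider the registers. If $z\le M$, they have been loaded since the start. Otherwise, by Lemma 13, the probability that the preceding $M$ rounds are ready and more than half of their hold stages last fewer than $K$ steps is at most $2^Me^{-\Omega(Mm/K^2)}$. This is negligible. So each register of round $z$ makes at least $MK/2$ steps between its previous stage and the beginning of round $z$, all under one orientation.

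Let $i$ be its next stage. By halving, $MK/4$ steps under a fixed order bring a register coordinate to its best action except with probability $2h\cdot2^{-MK/4}=2/h$. Thus the first $MK/4$ steps bring the register below $i$, and the next $MK/4$ load it. Each part fails with probability at most $2^b(2/h)^{b/20}$, which is negligible.

Next consider the groups. No step takes a memory coordinate above both its current group and $c_s$. So the condition $\operatorname{grp}(v_s)\le c_s+1$ persists while the coarse word is unchanged. A coarse word lasts for at least $2^n$ rounds, each of which puts a given coordinate in its pool with conditional probability at least $1/2$. When the coarse word changes, all coordinates therefore satisfy $\operatorname{grp}(v_s)\le c_s$, except with negligible probability. Consecutive coarse words differ by at most $1$ in each position, so the condition holds for the new word.

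By (5) and a union bound, all $N$ rounds are ready with probability $1-e^{-\Omega(n\ell^2)}\ge1-e^{-n}$. The walk then visits the first stage of every round. Hence RPI-UIP takes at least $N-1=((2/e-o(1))\ln k)^n$ iterations. □

## 6 Conclusion

Let $T(n,k)$ be the largest expected number of iterations of RPI-UIP over AUSOs of $[k]^n$ and initial vertices. As $k\to\infty$, uniformly over $n\ge\ln k$, we have shown that
$$0.735\ldots-o(1)\ \le\ \frac{T(n,k)^{1/n}}{\ln k}\ \le\ 0.776\ldots+o(1).$$
The exact constant remains open. The upper bound holds for all MDPs, but we have not shown that the orientations of Section 5 arise from MDPs. A constant below $2/e$ for MDPs would have to use properties that general AUSOs lack.

## References

[Bliss, 1930] G. A. Bliss. An integral inequality. *Journal of the London Mathematical Society*, 5:40–46, 1930.

[Gargano *et al.*, 1994] L. Gargano, J. Körner, and U. Vaccaro. Capacities: from information theory to extremal set theory. *Journal of Combinatorial Theory, Series A*, 68:296–316, 1994.

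[Gärtner *et al.*, 2008] B. Gärtner, W. D. Morris, Jr., and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51:200–235, 2008.

[Hansen *et al.*, 2014] T. D. Hansen, M. Paterson, and U. Zwick. Improved upper bounds for Random-Edge and Random-Jump on abstract cubes. In *Proceedings of SODA*, 2014.

[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalyanakrishnan *et al.*, 2016] S. Kalyanakrishnan, N. Misra, and A. Gopalan. Randomised procedures for initialising and switching actions in policy iteration. In *Proceedings of AAAI*, 2016.

[Mansour and Singh, 1999] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proceedings of UAI*, 1999.

[Milatz, 2018] M. Milatz. Random walks on polytopes of constant corank. In *Proceedings of SoCG*, 2018. arXiv:1802.09324.

[Schurr and Szabó, 2004] I. Schurr and T. Szabó. Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31:627–642, 2004.

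[Taraviya and Kalyanakrishnan, 2019] M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proceedings of UAI*, 2019.

[Zwick, 2026] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
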